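# Plug-and-Play with a Self-Tuned Noise Level Is Bayes Optimal for Every Bounded Prior under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) reconstruction with a minimum mean-square error denoiser minimizes an energy that is generally nonconvex and changes with the noise level of the denoiser. We show that, under Gaussian measurements, one of these noise levels makes the global minimizer approximate the posterior mean, and that the data reveal which one. A single minimization selects the signal, the noise level and the prior weight. The result holds for every prior on the unit ball of $\mathbb R^n$, without independence, log-concavity or smoothness. After an arbitrary prior is fixed, the excess over the Bayes risk is $O(m^{-1/12})$ on average over the number $m$ of measurements, with a constant that depends neither on the prior nor on $n$. The selected noise level also estimates the error of the individual reconstruction, including its unobserved part. When $n=O(m)$, optimality extends to trained nonconvex proximal denoisers with small denoising and likelihood errors. In contrast, there is a prior for which regularization by denoising stays away from the posterior mean at every noise level and every weight.

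## 1 Introduction

Plug-and-play (PnP) reconstruction runs a splitting algorithm in which one proximal step is carried out by a denoiser $D_t$ designed for Gaussian noise of variance $t$ [1]. Regularization by denoising (RED) uses the residual of the same denoiser [2]. If $D_t$ is the minimum mean-square error (MMSE) denoiser of a prior $\pi$, then $D_t=\operatorname{prox}_{tR_t}$ for an *induced energy* $R_t$ [3]. Given data $y\approx AX$, PnP then seeks minimizers of
$$\tfrac12\|Au-y\|^2+\alpha R_t(u).\tag{1.1}$$

Liang, Wen and Lu [4] asked which of the signals consistent with the data these minimizers select. They found that the answer moves with $t$. Small levels favor high modes, large levels favor heavy modes, and the minimizer can lie between modes, far from any maximum a posteriori (MAP) estimate. Their error bounds are local or assume monotonicity, and their best noise level is computed from the unknown truth. Two questions remain. Is there a noise level at which the selection is statistically correct? Can it be found from the data?

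We answer both questions affirmatively when $A$ has $m$ independent standard Gaussian rows. The starting point is the view taken in [4] that the whole family $(R_t)$ should be studied at once. We let its members compete, and minimize
$$R_t(u)+\frac{\|y-Au\|}{\sqrt t}+\frac m2\log t-m^{11/6}t\tag{1.2}$$
over $u$ and over a grid of levels $t$ of order $1/m$. The last term is of lower order and breaks near-ties toward larger $t$. The minimizing $\hat u$ is an ordinary PnP solution at the selected level, with a weight determined by its residual.

Let $v_m$ be the Bayes risk with $m$ measurements. We prove that, for every prior on the unit ball in every dimension,
$$\mathbb E\|\hat u-X\|^2\le v_m+C\Delta_m,\qquad \Delta_m:=v_{m-\lfloor m^{11/12}\rfloor}-v_m+m^{-1/12}.\tag{1.3}$$
The sequence $v_m$ is nonincreasing and lies in $[0,1]$. Hence $\Delta_m$ is small except in narrow windows of $m$ where the Bayes risk itself drops abruptly.

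### Main results

*Bayes optimality.* Theorem 4.2 proves (1.3) and identifies $\hat u$ with the posterior mean, up to the same error. Discarding a random $o(m)$ number of measurements removes the exceptional windows. PnP with $m$ measurements is then as accurate as the best estimator with $m-o(m)$ measurements, up to $o(1)$ and uniformly over priors (Corollary 4.3).

*The noise level measures the error.* If $\sigma^2$ is the variance of the measurement noise, the selected level satisfies $m\hat t\approx\sigma^2+\|\hat u-X\|^2$ for the signal at hand. The minimal energy approximates the negative log-evidence (Theorem 4.2).

*Reconstruction is denoising.* The PnP solution can be coupled to the output of $D_t$ on the truth plus exactly white Gaussian noise, at a level close to $\hat t$ (Theorem 4.4).

*Separation from RED and MAP.* Of the three decisions compared in [4], only PnP has this universal optimality. For one explicit prior, every RED equilibrium and every point in the support of the prior stays away from the posterior mean (Proposition 4.5).

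*Trained denoisers.* For $n=O(m)$, the conclusions survive when $D_t$ is replaced by an accurate proximal map of an arbitrary nonconvex energy. The trained maps need not be Lipschitz or come from a common prior (Theorem 5.1).

### Relation to existing work

For independent coordinates, Advani and Ganguli [5] related Bayes estimation to least squares with a smoothed log-prior penalty. Celentano and Montanari [6] showed that convex penalties reach the risk of Bayes message passing precisely under a log-concavity condition. Tan, Yang and Rush [7] extended this to rotationally invariant designs.

Fixing the weight at $\sigma^2$ and minimizing over $t$ turns our energy into a form of the Thouless–Anderson–Palmer (TAP) free energy [8]. For product priors, Celentano, Fan, Lin and Mei [9] found a local TAP minimizer near the posterior mean. For the uniform law on a sphere, Qiu and Sen [10] treated the global optimum at high noise. Liu and Yu [11] treated all noise levels, with sharper rates and more general designs than ours. These arguments use the product or spherical form of the prior.

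| work | prior | optimizer |
|---|---|---|
| [5, 6, 7] | i.i.d., log-concave after smoothing | global, convex problem |
| [9] | i.i.d., nondegeneracy condition | local; global in convex regimes |
| [10, 11] | uniform on a sphere | global |
| this paper | any law on a ball, any dimension | global; level and weight chosen from the data |

*Table 1. Variational descriptions of Bayes estimation from random measurements.*

For general priors, message passing with Lipschitz denoisers obeys a state evolution [12, 13], whose limit need not be the Bayes risk. Posterior sampling is optimal up to constant factors [14]. Recovery bounds for PnP with MMSE and network denoisers are given in [15]. None of these results shows that PnP attains the Bayes risk.

Several ideas used below have earlier sources. The unsquared residual comes from the square-root lasso [16]. The functional $\mathcal Z_t$ of Section 2.2 is a weighted Wills functional, whose connection with coding and Gaussian comparison is developed by Mourtada [17]. The use of many nearly orthogonal samples follows Subag [19]. Reeves and Pfister [20] control posterior correlations by adding measurements one at a time. Lemma B.1 adapts an interpolation bound known for product priors [21].

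### Organization

Section 2 defines the reconstruction. Section 3 compares its energy with the evidence from both sides. Section 4 draws the consequences for recovery, Section 5 treats trained denoisers, and Section 6 lists open problems. The longer proofs are in the appendices. All optimality statements concern global minimizers; we make no claim that a particular iteration finds them.

## 2 The self-tuned reconstruction

### 2.1 Setting and notation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$ and $\pi$ any Borel probability measure on $\mathbb B$. Images with pixel values in $[0,1]$ lie in $\mathbb B$ after division by $\sqrt n$. We observe
$$y_i=\langle a_i,X\rangle+\sigma\zeta_i,\qquad X\sim\pi,\quad a_i\sim\mathcal N(0,I_n),\quad\zeta_i\sim\mathcal N(0,1),$$
with all variables independent. The first $m$ measurements are written $y=AX+\sigma\zeta$.

Let $\nu_j$ be the posterior after $j$ measurements, $u_j$ its mean, $\Sigma_j$ its covariance, and $v_j=\mathbb E\operatorname{Tr}\Sigma_j$. Then $\mathbb E\|u_m-u_j\|^2=v_j-v_m$ for $j\le m$. The negative log-evidence is $L=-\log p(y\mid A)$, and
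$$\mathbb EL=I_m+\tfrac m2\log(2\pi \mathrm e\sigma^2),\qquad I_m:=I(X;y\mid A)=\mathbb E\,\mathrm{KL}(\nu_m\|\pi)\le\tfrac m2\log(1+\sigma^{-2}).\tag{2.1}$$

Only rough knowledge of $\sigma$ is needed. Fix $0<s_-<s_+$ with $s_-\le\sigma^2\le s_+-2$. The candidate noise levels are
$$\mathcal T=\{s/m:\ s=s_-+i/m\le s_+,\ i=0,1,2,\dots\}.$$

*Notation.*

- We always write $s=mt$, and likewise $\hat s=m\hat t$ and $s'=mt'$.
- The constants $C$ and $m_0$ depend only on $s_\pm$, and $m\ge m_0$ throughout. Thus $|\mathcal T|\le Cm$.
- $Z_t=X+\sqrt t\,G$, with $G$ an independent standard Gaussian vector. Its density is $p_t$.
- $q_{t,z}$ is the law of $X$ given $Z_t=z$, and $D_t(z)$ is its mean. The mean of a general law $q$ is $\bar q$.

### 2.2 Known structure

An *energy* is a lower semicontinuous function $\mathbb B\to(-\infty,\infty]$ that is not identically $\infty$. We use the entropy–variance form of the induced energy from [4, Prop. 2.2]:
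$$R_t(u)=\min_{q:\ \bar q=u}\Big\{\mathrm{KL}(q\|\pi)+\frac1{2t}\,\mathbb E_q\|x-u\|^2\Big\}.\tag{2.2}$$
By weak compactness the minimum is attained and $R_t$ is an energy. It is nonnegative and nonincreasing in $t$. If $q$ attains (2.2), the definition of $q_{t,z}$ gives
$$R_t(u)+\frac{\|z-u\|^2}{2t}=\mathrm{KL}(q\|q_{t,z})-\log\big((2\pi t)^{n/2}p_t(z)\big).\tag{2.3}$$
The left side is minimized at $u=D_t(z)$, where the relative entropy vanishes.

For an energy $\phi$ put
$$\mathcal Z_t(\phi)=\int\sup_{u\in\mathbb B}\frac{\mathrm e^{-\phi(u)-\|z-u\|^2/2t}}{(2\pi t)^{n/2}}\,dz=\mathbb E_g\sup_{u\in\mathbb B}\exp\Big\{-\phi(u)+\frac{\langle g,u-c\rangle}{\sqrt t}-\frac{\|u-c\|^2}{2t}\Big\}.\tag{2.4}$$
Here $g$ is standard Gaussian. The second form holds for every $c$, by the substitution $z=c+\sqrt t\,g$. A family of energies $(\phi_t)$ is *normalized* if $\mathcal Z_t(\phi_t)=1$ for each $t$. This only fixes their additive constants. By (2.3), the family $(R_t)$ is normalized.

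We use the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\mathrm e^f$ and four other classical results.

**Gordon's comparison** [18, Thm. 1.1]. Let $\psi$ be lower semicontinuous on a compact subset of $\mathbb R^d$, with values in $(-\infty,\infty]$, and let $b\in\mathbb R^k$. Let $A\in\mathbb R^{k\times d}$, $g_0\in\mathbb R$, $g\in\mathbb R^d$ and $h\in\mathbb R^k$ have independent standard Gaussian entries. For every $a\in\mathbb R$,
$$\mathbb P\Big(\min_w\{\psi(w)+\|b-Aw\|+g_0\|w\|\}\le a\Big)\le\mathbb P\Big(\min_w\{\psi(w)+\big\|b-\|w\|h\big\|-\langle g,w\rangle\}\le a\Big).\tag{2.5}$$
To obtain this form, write the norms in $\mathbb R^k$ as maxima over unit vectors $\xi$. The covariances of the two processes differ by $(\|w\|\|w'\|-\langle w,w'\rangle)(1-\langle\xi,\xi'\rangle)\ge0$, which vanishes for $w=w'$. Then exhaust a countable dense subset of the graph of $\psi$ by finite sets. No convexity is required.

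**Strassen's theorem** [22, Thm. 11]. Let $\mu,\mu'$ be laws on Polish spaces and $\Omega$ a closed subset of their product. Suppose that $\mu(K)\le\mu'\{b:(a,b)\in\Omega\text{ for some }a\in K\}$ for every compact $K$. Then some coupling of $\mu$ and $\mu'$ is supported on $\Omega$.

**Talagrand's inequality** [23]. A law $\mu$ on $\mathbb R^n$ can be coupled to $\mathcal N(0,I)$ with mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$.

**The mismatched I-MMSE identity** [24]. With $J_x(t)=\mathrm{KL}(\mathcal N(x,tI)\|p_t)$,
$$\frac d{d\gamma}J_x(1/\gamma)=\tfrac12\,\mathbb E\|x-D_{1/\gamma}(x+G/\sqrt\gamma)\|^2.\tag{2.6}$$
Averaging over $x\sim\pi$ gives the I-MMSE identity [25], since $\mathbb EJ_X(t)=I(X;Z_t)$.

### 2.3 The rule

For a normalized family $\phi=(\phi_t)_{t\in\mathcal T}$ define
$$F_\phi(u,t)=\phi_t(u)+\frac{\|y-Au\|}{\sqrt t}+\frac m2\log\frac{2\pi s}{\mathrm e}.$$
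A *self-tuned reconstruction with margin* $\epsilon$ is any minimizer of $F_\phi(u,t)-\epsilon ms$ on $\mathbb B\times\mathcal T$, chosen measurably in $(A,y)$. For $\phi=R$ we write $F$. We denote by $(\hat u,\hat t)$ a self-tuned reconstruction for $R$ with margin $m^{-1/6}$. This is the rule (1.2).

**Lemma 2.1 (The rule produces a PnP solution).** *Put $\hat\alpha=\sqrt{\hat t}\,\|y-A\hat u\|$. If $\hat\alpha>0$, then $\hat u$ is a global minimizer of (1.1) with $(\alpha,t)=(\hat\alpha,\hat t)$. If $\hat\alpha=0$, then $\hat u$ minimizes $R_{\hat t}$ on the fiber $\{Au=y\}$.*

*Proof.* For $\hat\alpha>0$ we have $\|y-Au\|/\sqrt{\hat t}\le\|y-Au\|^2/2\hat\alpha+\hat\alpha/2\hat t$, with equality at $\hat u$. This gives the first claim. For the second, restrict $F(\cdot,\hat t)$ to the fiber. ∎

The choice of level has a simple reading. By [4, Lemma 3.1], $\partial_tR_t=-V_t/2t^2$, where $V_t$ is the variance retained by the denoising posterior. Stationarity of $F$ in a continuous variable $t$ therefore means $mt=\alpha+V_t$.

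## 3 Energy against evidence

A nonconvex energy can have many minima, and we have no description of them. We compare all of them at once with the evidence.

### 3.1 No point lies far below the evidence

The following inequality passes from a denoising channel to a block of measurements.

**Lemma 3.1 (One block of measurements).** *Let $A$ be a $k\times n$ standard Gaussian matrix, $s\in[s_-,s_+]$, $\tau=s/k$, $c\in\mathbb B$ and $\lambda\in[0,1]$. For every energy $\phi$,*
$$\mathbb E\int_{\mathbb R^k}\sup_{u\in\mathbb B}\exp\Big\{-\phi(u)-\frac{\|y-Au\|}{\sqrt\tau}+\lambda\big(k\|u-c\|^2+ks-\|y-Ac\|^2\big)\Big\}dy\le Ck\,\mathrm e^{C\lambda^2k}\Big(\frac{2\pi s}{\mathrm e}\Big)^{k/2}\mathcal Z_\tau(\phi).$$

The proof is in Appendix A. We apply the lemma to two blocks in turn, which allows $c$ to be a posterior mean computed from the first block.

**Theorem 3.2 (Low energy limits the distance to the posterior mean).** *Let $\phi$ be normalized, and let $(u,t)$ be any random pair in $\mathbb B\times\mathcal T$, with arbitrary dependence on the data.*

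*(i) $\mathbb E\,(L-F_\phi(u,t))_+\le C\log m$.*

*(ii) For $1\le k<m$,*
$$\mathbb E\Big(\|u-u_{m-k}\|^2+s-\sigma^2-\|X-u_{m-k}\|^2\Big)_+\le C\sqrt{\frac{\mathbb E(F_\phi(u,t)-L)_++\log m}{k}}.$$

*Proof.* Split the data into the first $m-k$ measurements $(A_1,y_1)$ and the last $k$ measurements $(A_2,y_2)$. Put $c=u_{m-k}$, a function of the first block, and
$$M_\lambda=\sup_{u,t}\Big\{L-F_\phi(u,t)+\lambda\big(k\|u-c\|^2+ks-\|y_2-A_2c\|^2\big)\Big\}.$$
We claim that
$$\mathbb E\,\mathrm e^{M_\lambda}\le Cm^3\mathrm e^{C\lambda^2k}\qquad(0\le\lambda\le1).\tag{3.1}$$

The factor $\mathrm e^L$ cancels the density of $y$, so the expectation over $y$ becomes a Lebesgue integral. Bound the supremum over $t$ by a sum and fix $t$. Let $\tau_1=s/(m-k)$ and $\tau_2=s/k$. Since $1/t=1/\tau_1+1/\tau_2$, Cauchy–Schwarz gives
$$\frac{\|y-Au\|}{\sqrt t}\ge\frac{\|y_1-A_1u\|}{\sqrt{\tau_1}}+\frac{\|y_2-A_2u\|}{\sqrt{\tau_2}}.$$
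For fixed $(A_1,y_1)$, apply Lemma 3.1 to the second block with the energy $\phi_t(u)+\|y_1-A_1u\|/\sqrt{\tau_1}$. Write the resulting $\mathcal Z_{\tau_2}$ by (2.4), with center $0$ and a Gaussian vector $g_2$. The point $c$ has now disappeared.

For fixed $g_2$, apply the lemma with $\lambda=0$ to the first block and the energy $\phi_t(u)-\langle g_2,u\rangle/\sqrt{\tau_2}+\|u\|^2/2\tau_2$. This introduces an independent Gaussian vector $g_1$. The sum $g_1/\sqrt{\tau_1}+g_2/\sqrt{\tau_2}$ has law $\mathcal N(0,I/t)$, so the remaining expectation is $\mathcal Z_t(\phi_t)=1$. The powers of $2\pi s/\mathrm e$ cancel the last term of $F_\phi$. Summing over $t$ proves (3.1).

By Jensen's inequality, $\mathbb E(M_\lambda)_+\le C\log m+C\lambda^2k$. The case $\lambda=0$ is (i).

Given $(X,c)$, the variable $\|y_2-A_2c\|^2$ has the law of $(\sigma^2+\|X-c\|^2)\chi^2_k$. Hence the left side of (ii) is at most
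$$\frac{\mathbb E(F_\phi(u,t)-L)_++C\log m}{\lambda k}+C\lambda+\frac C{\sqrt k}.$$
Take $\lambda$ equal to the square root in (ii) if that number is at most $1$. Otherwise (ii) holds because its left side is bounded. ∎

Part (ii) explains the margin in the rule. Among points whose energy is close to $L$, the level $s$ and the squared distance to the posterior mean share a fixed budget. A point that uses the whole budget on its level must be near the posterior mean.

### 3.2 Some point reaches the evidence

**Theorem 3.3 (Existence of a low-energy point).** *For every prior on $\mathbb B$ there is a random pair $(u',t')\in\mathbb B\times\mathcal T$ such that*
$$\mathbb EF(u',t')\le\mathbb EL+Cm^{3/4},\qquad\mathbb Es'\ge\sigma^2+v_m.$$

For a product prior, the natural trial law in (2.2) is the product of the posterior marginals. A general prior offers no such candidate. The proof in Appendix A instead tilts $\pi$ around an average of a few posterior samples. That average reveals little enough about $A$ for a change of measure to apply in every dimension.

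## 4 Recovery

### 4.1 The selected point is the posterior mean

We state the selection argument for a general normalized family, since it is used again in Section 5.

**Proposition 4.1 (Selection by the margin).** *Let $\phi$ be normalized, $1/m\le\epsilon\le1/4$ and $\kappa\ge(\log m)/m$. Suppose that some random pair satisfies*
$$\mathbb E[F_\phi(u',t')-\epsilon ms']\le\mathbb EL-\epsilon m(\sigma^2+v_m)+\kappa m.\tag{4.1}$$
*Put $k=\lfloor\sqrt\epsilon\,m\rfloor$ and $\beta=v_{m-k}-v_m+\sqrt\epsilon+\kappa/\epsilon$. Then every self-tuned reconstruction $(u,t)$ with margin $\epsilon$ satisfies*
$$\mathbb E\|u-u_m\|^2\le C\beta,\qquad\mathbb E\big(s-\sigma^2-\|u-X\|^2\big)^2\le C\beta.$$

*Proof.* Let $c=u_{m-k}$, $\delta=v_{m-k}-v_m$ and $d=\mathbb Es-\sigma^2-v_m$. Minimality and (4.1) give $\mathbb E[F_\phi(u,t)-L]\le\epsilon md+\kappa m$. With Theorem 3.2(i), this yields
$$d\ge-C\kappa/\epsilon,\qquad\mathbb E(F_\phi(u,t)-L)_+\le\epsilon md+C\kappa m.$$
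Let $\Xi=\|u-c\|^2+s-\sigma^2-\|X-c\|^2$ and $a=\mathbb E\,\Xi_+$. Then
$$\mathbb E\,\Xi=\mathbb E\|u-c\|^2+d-\delta,\tag{4.2}$$
so $d\le a+\delta$. Theorem 3.2(ii) now gives
$$a^2\le C\sqrt\epsilon\,(a+\delta+\kappa/\epsilon)\le C\beta(a+\beta),$$
and hence $a\le C\beta$.

By (4.2), $\mathbb E\|u-c\|^2\le a+\delta-d\le C\beta$. Since $\mathbb E\|c-u_m\|^2=\delta$, the first bound follows. Also $\mathbb E|\Xi|=2a-\mathbb E\,\Xi\le C\beta$ and $|\Xi|\le C$. The second bound then follows from
$$s-\sigma^2-\|u-X\|^2=\Xi+2\langle X-u,u-c\rangle.\qquad∎$$

**Theorem 4.2 (Bayes optimality for every prior).** *For every $n$ and every prior on $\mathbb B$, with $\Delta_m$ as in (1.3), the following hold.*

*(i) (Reconstruction.) $\ \mathbb E\|\hat u-X\|^2-v_m=\mathbb E\|\hat u-u_m\|^2\le C\Delta_m$.*

*(ii) (Noise level.) $\ \mathbb E\big(m\hat t-\sigma^2-\|\hat u-X\|^2\big)^2\le C\Delta_m$.*

*(iii) (Evidence.) $\ \mathbb E|F(\hat u,\hat t)-L|\le Cm^{5/6}$.*

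*Proof.* Theorem 3.3 gives (4.1) with $\kappa=Cm^{-1/4}$. For $\epsilon=m^{-1/6}$ we have $k=\lfloor m^{11/12}\rfloor$ and $\beta\le C\Delta_m$. This proves the inequalities in (i) and (ii). The equality in (i) is the orthogonality property of the posterior mean. Minimality gives $F(\hat u,\hat t)\le F(u',t')+s_+m^{5/6}$, so Theorems 3.3 and 3.2(i) give (iii). ∎

Part (ii) concerns the individual error. If the prior mixes easy and hard signals, that error need not concentrate, and the selected level follows it. There is no conflict with the observation in [4] that a residual cannot detect displacements along $\ker A$. Here the truth is drawn independently of $A$.

**Corollary 4.3 (Uniform bounds).** *For every prior on $\mathbb B$ and every $M\ge m_0$:*

*(i) $M^{-1}\sum_{M<m\le2M}\Delta_m\le CM^{-1/12}$.*

*(ii) Given $M$ measurements, let $H=\lfloor M^{23/24}\rfloor$. Draw $m$ uniformly from $\{M-H+1,\dots,M\}$ and compute $\hat u$ from the first $m$ measurements. Then*
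$$\mathbb E\|\hat u-X\|^2\le v_{M-H}+CM^{-1/24}.$$

*Proof.* The increments $v_j-v_{j+1}$ are nonnegative and sum to at most $1$. Each occurs in at most $(2M)^{11/12}$ of the numbers $\Delta_m$ with $m\le2M$. So the sum of $\Delta_m$ over either window is at most $CM^{11/12}$. This proves (i). Theorem 4.2(i) and $v_m\le v_{M-H}$ give (ii). ∎

### 4.2 Reconstruction as denoising

The input of the denoiser at a PnP solution is a complicated function of $A$. Its output nevertheless behaves as if the input were the truth in white noise.

**Theorem 4.4 (White-noise representation).** *Let $0<\vartheta\le1/2$ and $\tilde t=\hat t/(1-\theta)$, where $\theta$ is uniform on $(0,\vartheta)$ and independent of $(X,A,y)$. On an extension of the probability space there is a standard Gaussian vector $\tilde G$, independent of $(X,\tilde t)$, such that*
$$\mathbb E\big\|\hat u-D_{\tilde t}\big(X+\sqrt{\tilde t}\,\tilde G\big)\big\|^2\le C\Big(\vartheta+\sqrt{\Delta_m/\vartheta}\Big).$$

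For Lipschitz denoisers, state evolution gives a statement of this kind about message-passing iterates [12, 13]. Theorem 4.4 concerns the global minimizer and assumes no Lipschitz bound. The small randomization of the level avoids values at which the denoising problem has an abrupt transition. The proof is in Appendix B.

### 4.3 Separation from RED and MAP

A RED equilibrium at level $t$ satisfies $u-D_t(u)\in\operatorname{ran}A^\top$, whatever its weight. A MAP estimate, with any weight, lies in the support of the prior. Each of these properties can rule out optimality.

**Proposition 4.5 (No tuning makes RED or MAP optimal).** *Let $d=8M$, $n=2d$ and $M<m\le2M$, and let $\pi$ be uniform on $\{\pm d^{-1/2}\}^d\times\{0\}^d$. There is $c_0>0$, depending only on $s_\pm$, such that the following holds with probability at least $1/2$ whenever $\Delta_m\le c_0$. Every $u$ that lies in $\operatorname{supp}\pi$, or satisfies $u-D_t(u)\in\operatorname{ran}A^\top$ for some $t>0$, has $\|u-u_m\|\ge c_0$.*

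The proof is in Appendix B. By Corollary 4.3(i), $\Delta_m\to0$ for all but a vanishing fraction of these $m$ as $M\to\infty$. There the excess risk of PnP tends to zero. That of RED or MAP stays above $c_0^2/2$ under every data-driven choice of parameters.

## 5 Trained denoisers

Networks that are exact proximal maps of nonconvex energies can be trained [26, 27]. Such a network need not be the MMSE denoiser of any prior. Theorem 3.2 applies to it all the same, because it uses only the normalization.

Let $\mathcal T^+$ be the grid with $s_+$ replaced by $2s_++1$, and let $(\phi_t)_{t\in\mathcal T^+}$ be normalized. Let $D^\phi_t(z)$ be a measurable minimizer of $\phi_t(u)+\|z-u\|^2/2t$ over $\mathbb B$. The integrand in (2.4) is then a probability density, which we call $p_t^\phi$. Define the training error
$$\eta=\frac1{|\mathcal T^+|}\sum_{t\in\mathcal T^+}\Big[\mathbb E\|D^\phi_t(Z_t)-D_t(Z_t)\|^2+\frac1m\mathrm{KL}(p_t\|p^\phi_t)\Big].$$
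The first term is the excess denoising loss. The second is the excess logarithmic loss per measurement. Both are evaluated only on signals from $\pi$ in white noise.

**Theorem 5.1 (Trained proximal denoisers).** *Let $n\le bm$ and $1/m\le\epsilon\le1/4$. Every self-tuned reconstruction $(u,t)$ for $\phi$ on $\mathcal T^+$ with margin $\epsilon$ satisfies*
$$\mathbb E\|u-u_m\|^2+\mathbb E\big(mt-\sigma^2-\|u-X\|^2\big)^2\le C_b\Big(v_{m-\lfloor\sqrt\epsilon m\rfloor}-v_m+\sqrt\epsilon+\frac{(\eta+\Delta_m)^{1/6}}\epsilon\Big),$$
*where $C_b$ depends only on $s_\pm$ and $b$.*

Consider a sequence of problems with $m\to\infty$ and $\eta\to0$, in which removing $o(m)$ measurements changes the Bayes risk by $o(1)$. If $\epsilon\to0$ slowly enough, the trained reconstruction is asymptotically Bayes optimal. No accuracy is required away from the training distribution, even though the minimization searches there. The proof is in Appendix C.

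**Remark 5.2 (A mismatched prior).** If the $\phi_t$ are the induced energies of another prior on $\mathbb B$, they are automatically normalized. Applying (2.6) to both priors gives
$$\mathrm{KL}(p_t\|p_t^\phi)=\frac12\int_0^{1/t}\mathbb E\|D^\phi_{1/\gamma}(Z_{1/\gamma})-D_{1/\gamma}(Z_{1/\gamma})\|^2\,d\gamma.$$
Since $1/t\le Cm$, the error $\eta$ is then controlled by averages of the excess denoising loss alone.

## 6 Conclusions and open problems

Under Gaussian measurements, the noise level of a Bayes denoiser has a definite statistical role. Once it is chosen by (1.2), it measures the reconstruction error, and the PnP energy at that level selects the posterior mean. This holds uniformly over bounded priors and is stable under training errors.

We leave the following questions open.

1. *Structured operators.* Gaussian rows are used throughout. Does a similar rule work for randomized Fourier measurements and arbitrary priors?
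2. *Exact data.* Our constants deteriorate as $\sigma\to0$. A theory for noiseless fibers would need control of the relative error.
3. *Denoisers without an energy.* Theorem 5.1 needs proximal maps and their normalizing constants. It does not cover networks with nonsymmetric Jacobians.
4. *Rates and algorithms.* We have not optimized the exponents, or determined when annealing reaches the global minimizer.

## Appendix A. Proofs for Section 3

### Proof of Lemma 3.1

Substitute $b=y-Ac$ and $w=u-c$. For fixed $b$ put
$$\psi(w)=\phi(c+w)+\frac{\|w\|^2}{2\tau}-\lambda(k\|w\|^2+ks-\|b\|^2).$$
Since $\mathbb E\,\mathrm e^{-g_0\|w\|/\sqrt\tau}=\mathrm e^{\|w\|^2/2\tau}$, the integrand is at most
$$\mathbb E_{g_0}\exp\Big(-\min_w\Big\{\psi(w)+\frac{\|b-Aw\|+g_0\|w\|}{\sqrt\tau}\Big\}\Big).$$
Apply (2.5) to $\sqrt\tau\,\psi$, and separate the terms containing $g$ from those containing $h$. By (2.4), the mean of the integrand over $A$ is at most
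$$\mathcal Z_\tau(\phi)\ \mathbb E_h\sup_{0\le\rho\le2}\exp\Big\{-\frac{\|b-\rho h\|}{\sqrt\tau}+\lambda(k\rho^2+ks-\|b\|^2)\Big\}.$$

Round $\rho$ up to a multiple of $1/k$. This costs a factor $\mathrm e^{\|h\|/\sqrt{ks}}$, whose second moment is at most $C$. Bound the supremum by a sum over the $2k+1$ resulting values. For each of them the integral over $b$ equals
$$N\ \mathbb E\Big[\mathrm e^{\|h\|/\sqrt{ks}}\exp\{\lambda(k\rho^2+ks-\|\rho h+\omega\|^2)\}\Big].$$
Here $\omega$ is independent of $h$ and has density $N^{-1}\mathrm e^{-\|\omega\|/\sqrt\tau}$. Stirling's formula gives
$$N=\frac{k!\,(\pi\tau)^{k/2}}{\Gamma(k/2+1)}\le C\Big(\frac{2\pi s}{\mathrm e}\Big)^{k/2}.$$

The variable $U=\|\omega\|/\sqrt\tau$ has the Gamma$(k,1)$ law, and $\|\omega\|^2=sU^2/k\ge s(2U-k)$. Put $\lambda'=2\lambda/(1+4\lambda\rho^2)$. Integrating over $h$ and then $U$ gives
$$\mathbb E\,\mathrm e^{-2\lambda\|\rho h+\omega\|^2}\le(1+4\lambda\rho^2)^{-k/2}\,\mathrm e^{\lambda'sk}(1+2\lambda's)^{-k}\le \mathrm e^{-2\lambda k(\rho^2+s)+C\lambda^2k},$$
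where we used $\log(1+a)\ge a-a^2/2$ for $a\ge0$. Cauchy–Schwarz completes the proof. ∎

### Proof of Theorem 3.3

*Strategy.* We choose a posterior whose centered samples are nearly orthogonal, and tilt the prior around an estimate of its mean. A change of measure bounds the relative entropy between the posterior and this tilt from below. That bound supplies the logarithmic term in $F$.

*Step 1: a posterior with small covariance.* Condition on the first $j$ measurements and on $a=a_{j+1}$. The best affine function of $y_{j+1}$ lowers the squared error by $\|\Sigma_ja\|^2/(\sigma^2+a^\top\Sigma_ja)$. Since $\operatorname{Tr}\Sigma_j\le1$,
$$\mathbb E_a\big[\|\Sigma_ja\|^2(\sigma^2+a^\top\Sigma_ja)\big]=(\sigma^2+\operatorname{Tr}\Sigma_j)\operatorname{Tr}\Sigma_j^2+2\operatorname{Tr}\Sigma_j^3\le(\sigma^2+3)\operatorname{Tr}\Sigma_j^2.$$
Cauchy–Schwarz therefore gives $v_j-v_{j+1}\ge\mathbb E\operatorname{Tr}\Sigma_j^2/(\sigma^2+3)$. These increments sum to at most $1$. So some deterministic $j\in[m-m^{3/4},m]$ has
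$$\mathbb E\operatorname{Tr}\Sigma_j^2\le Cm^{-3/4}.\tag{A.1}$$
Write $\nu=\nu_j$ and $\Sigma=\Sigma_j$.

The statistic $j^{-1}\sum_{i\le j}y_i^2-\sigma^2$ estimates $\|X\|^2$ with mean squared error at most $C/m$. Hence $\mathbb E\operatorname{Var}_\nu\|x\|^2\le C/m$, and
$$\mathbb E\operatorname{Var}_\nu\|x-u_j\|^2\le2\,\mathbb E\operatorname{Var}_\nu\|x\|^2+8\,\mathbb E\,u_j^\top\Sigma u_j\le Cm^{-3/8}.\tag{A.2}$$
Let $t$ be the smallest level in $\mathcal T$ with $s\ge\sigma^2+\operatorname{Tr}\Sigma$. We take $t'=t$. Then $\mathbb Es'\ge\sigma^2+v_j\ge\sigma^2+v_m$.

*Step 2: the trial point.* Let $c$ be the average of $r=\lceil m^{1/4}\rceil$ independent samples $x_1',\dots,x_r'$ from $\nu$. Thus $\mathbb E\|c-u_j\|^2\le1/r$. For $\xi\in\mathbb R^m$ define
$$q_\xi(dx)\propto \mathrm e^{-\|x-c\|^2/2t+\langle\xi,Ax\rangle}\pi(dx),\qquad H(\xi)=-\log\int \mathrm e^{-\|x-c\|^2/2t+\langle\xi,Ax-y\rangle}\pi(dx)-\frac{\sigma^2\|\xi\|^2}2.$$
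For every $q$ with $\mathrm{KL}(q\|\pi)<\infty$,
$$H(\xi)=\mathrm{KL}(q\|\pi)+\frac{\mathbb E_q\|x-c\|^2}{2t}+\frac{\|y-A\bar q\|^2-\|y-A\bar q-\sigma^2\xi\|^2}{2\sigma^2}-\mathrm{KL}(q\|q_\xi).\tag{A.3}$$

The function $H$ is strongly concave. Let $\xi_*$ be its maximizer and $u'$ the mean of $q_{\xi_*}$. Stationarity gives $\sigma^2\xi_*=y-Au'$. By (A.3) with $q=q_{\xi_*}$ and (2.2),
$$H(\xi_*)\ge R_t(u')+\frac{\|y-Au'\|^2}{2\sigma^2}\ge\frac{\sigma^2\|\xi_*\|^2}2.$$
The inequality $a/\sqrt t\le a^2/2\sigma^2+\sigma^2/2t$ then yields
$$F(u',t)\le H(\xi_*)+\frac{\sigma^2}{2t}+\frac m2\log\frac{2\pi s}{\mathrm e}.\tag{A.4}$$
Taking $q=\pi$ in (A.3) shows that $\mathbb EH(\xi_*)\le Cm$. Consequently $\mathbb E\|\xi_*\|^2\le Cm$.

We next smooth the multiplier. Let $\xi=(1-1/m)\xi_*+\omega/m$, with an independent $\omega\sim\mathcal N(0,I_m)$. Jensen's inequality in $A$ gives $\mathbb E\log\int \mathrm e^{\langle\omega,Ax\rangle}\pi(dx)\le m/2$, so $\mathbb EH(\omega)\ge-Cm$. By concavity,
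$$\mathbb EH(\xi_*)\le\mathbb EH(\xi)+C.\tag{A.5}$$

*Step 3: change of measure.* Draw $\ell=\lceil m^{1/2}\rceil$ further independent samples $x_1,\dots,x_\ell$ from $\nu$. Let $P$ be the joint law of $(A,y,t,(x_i'),\xi,(x_i))$. Define a second law $Q$ as follows.

- The pair $(A,y)$ keeps its distribution.
- Independently of it and of each other, $t$ is uniform on $\mathcal T$, the $x_i'$ have law $\pi$, and $\xi\sim\mathcal N(0,I_m)$.
- Given these variables, the $x_i$ are independent with law $q_\xi$.

The chain rule and (2.1) give
$$\begin{aligned}\mathrm{KL}(P\|Q)&\le\log|\mathcal T|+rI_j+\tfrac12\mathbb E\|\xi_*\|^2+m\log m+\ell\,\mathbb E\,\mathrm{KL}(\nu\|q_\xi)\\&\le Cm^{5/4}+\ell\,\mathbb E\,\mathrm{KL}(\nu\|q_\xi).\end{aligned}$$

Let $\bar x$ be the average of the $x_i$, and put
$$S=\sum_i(x_i-\bar x)(x_i-\bar x)^\top,\qquad\Theta=\frac{m-1}2\log\det(I+S/\sigma^2)-\frac{\operatorname{Tr}(ASA^\top)}{2\sigma^2}.$$
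Under $Q$, the $x_i$ depend on $A$ only through $A^\top\xi$. In an orthonormal basis of $\mathbb R^m$ starting with $\xi/\|\xi\|$, the other $m-1$ rows of $A$ are standard Gaussian and independent of $S$. Dropping the first row and integrating the others gives $\mathbb E_Q\mathrm e^\Theta\le1$. Thus $\mathbb E_P\Theta\le\mathrm{KL}(P\|Q)$.

We now estimate $\Theta$ under $P$. First, $\mathbb E\operatorname{Tr}(ASA^\top)=(\ell-1)\,\mathbb E\operatorname{Tr}(A\Sigma A^\top)$. Centering at $u_j$ instead of $\bar x$ adds $\ell(\bar x-u_j)(\bar x-u_j)^\top$ to $S$. This raises the expected log-determinant by at most $\sigma^{-2}$. The new log-determinant is $\log\det(I+W/\sigma^2)$, where $W$ is the Gram matrix of the vectors $x_i-u_j$.

Split $W=W_d+W_o$ into its diagonal and off-diagonal parts. The function $a\mapsto\log\det(\sigma^2I+W_d+aW_o)$ has derivative zero at $0$. On $[0,1]$ its second derivative is at least $-\|W_o\|_F^2/\sigma^4$, and $\mathbb E\|W_o\|_F^2\le\ell^2\,\mathbb E\operatorname{Tr}\Sigma^2$. For the diagonal entries, expand the logarithm about $\operatorname{Tr}\Sigma$ and use (A.2). With (A.1), we obtain
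$$\mathbb E\log\det(I+S/\sigma^2)\ge\ell\,\mathbb E\log(1+\operatorname{Tr}\Sigma/\sigma^2)-C(1+\ell^2m^{-3/4}+\ell m^{-3/8}).$$
Dividing $\mathbb E_P\Theta\le\mathrm{KL}(P\|Q)$ by $\ell$ now gives
$$\mathbb E\,\mathrm{KL}(\nu\|q_\xi)\ge\frac m2\,\mathbb E\log\Big(1+\frac{\operatorname{Tr}\Sigma}{\sigma^2}\Big)-\frac{\mathbb E\operatorname{Tr}(A\Sigma A^\top)}{2\sigma^2}-Cm^{3/4}.\tag{A.6}$$

*Step 4: the energy.* Use (A.3) with $q=\nu$, drop the negative square, and insert (A.4)–(A.6). Since $\mathbb E_\nu\|x-c\|^2=\operatorname{Tr}\Sigma+\|c-u_j\|^2$, we find
$$\mathbb EF(u',t)\le I_j+\mathbb E\Big[\frac{\mathbb E_\nu\|y-Ax\|^2}{2\sigma^2}+\frac{\sigma^2+\operatorname{Tr}\Sigma}{2t}+\frac m2\log\frac{2\pi\sigma^2s}{\mathrm e(\sigma^2+\operatorname{Tr}\Sigma)}\Big]+Cm^{3/4}.$$
A sample from $\nu$ has the same joint law with the first $j$ measurements as $X$. Hence $\mathbb E\,\mathbb E_\nu\|y-Ax\|^2=m\sigma^2+2(m-j)v_j$. By the choice of $t$, the second term in brackets is at most $m/2$, and the third is at most $\frac m2\log(2\pi\sigma^2/\mathrm e)+C$. Finally $I_j\le I_m$. The sum is at most $\mathbb EL+Cm^{3/4}$ by (2.1). ∎

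## Appendix B. Proofs for Section 4

Put
$$\Phi_x(t)=J_x(t)+\frac m2\log(2\pi mt)+\frac{\sigma^2}{2t}.$$

**Lemma B.1 (Interpolation bound).** *For every nonempty finite set $\mathcal T'\subset[s_-/m,\infty)$,*
$$\mathbb EL\le\mathbb E\min_{t\in\mathcal T'}\Phi_X(t)+\log|\mathcal T'|+C\sqrt m.$$

*Proof.* First fix $t$. Let $I(j,l)$ and $v(j,l)$ be the mutual information and Bayes risk given $j$ measurements and $l$ independent observations $X+\sqrt s\,G_i$. The Gaussian maximum-entropy bound and concavity of the logarithm give
$$I(j+1,l)-I(j,l)\le\frac12\log\Big(1+\frac{v(j,l)}{\sigma^2}\Big)\le a+\frac{v(j,l)}{2s},\qquad a:=\frac12\Big(\log\frac s{\sigma^2}+\frac{\sigma^2}s-1\Big).$$
The I-MMSE identity gives $v(j,l+1)/2s\le I(j,l+1)-I(j,l)\le1/2s$. Therefore
$$I(j+1,l)-I(j,l+1)\le a+\frac{v(j,l)-v(j,l+1)}{2s}.$$

Put $l=m-j-1+i$ and sum over $0\le j<m$. The left side becomes $I(m,i)-I(0,m+i)$. Average over $0\le i<\lceil\sqrt m\rceil$. For each $j$ the risk differences telescope, so their total contribution is at most $C\sqrt m$. Also $I(m,i)\ge I_m$ and $I(0,m+i)\le I(X;Z_t)+C\sqrt m$. Thus
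$$I_m\le I(X;Z_t)+ma+C\sqrt m.\tag{B.1}$$

Now let $T(x)$ minimize $\Phi_x$ on $\mathcal T'$. Then $I_m\le\log|\mathcal T'|+I(X;y\mid A,T(X))$. Apply (B.1) to the law of $X$ given $T(X)=t$. The mutual information of that law in the denoising channel is at most $\mathbb E[J_X(t)\mid T(X)=t]$, because the true output density minimizes the average relative entropy. Average over $t$ and use (2.1). ∎

### Proof of Theorem 4.4

*Strategy.* We turn Gordon's comparison into a coupling. Under it, the law that attains $R_{\hat t}(\hat u)$ has small relative entropy, on the scale $m$, to a denoising posterior. Adding a little noise converts this into closeness of the means. We may assume $\Delta_m\le\vartheta$, since otherwise the bound is trivial.

*Step 1: the coupling.* Put $\rho(x,u)=(\sigma^2+\|x-u\|^2)^{1/2}$ and $\hat\rho=\rho(X,\hat u)$. The residual $y-Au$ is the standard Gaussian matrix $[A\ \zeta]$ applied to the vector $(X-u,\sigma)$, whose norm is $\rho(X,u)$. With an independent Gaussian $g_0$, set $Y=\|y-A\hat u\|+g_0\hat\rho$.

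Let $\Omega$ be the closed set of pairs $\big((x,u,r),(x',g,g_1,h)\big)$ such that
$$x=x',\qquad r\ge\rho(x,u)\|h\|-\langle g,u-x\rangle-\sigma g_1.$$
Let $(g,g_1,h)\in\mathbb R^n\times\mathbb R\times\mathbb R^m$ be standard Gaussian and independent of $X$. For a compact $K\subset\mathbb B\times\mathbb B\times\mathbb R$, condition on $X=x$ and apply (2.5) with $a=0$, $b=0$ and
$$\psi(x-u,\sigma)=-\max\{r:(x,u,r)\in K\}.$$
It follows that $\mathbb P((X,\hat u,Y)\in K)$ is at most the probability that $(X,g,g_1,h)$ is related by $\Omega$ to a point of $K$. Strassen's theorem gives a coupling supported on $\Omega$, which we attach to the original probability space.

In this coupling $g$ is independent of $X$, so $I(g;X,\hat t)\le\log|\mathcal T|$. Apply Talagrand's inequality conditionally on $(X,\hat t)$. It provides a standard Gaussian $G$, independent of $(X,\hat t)$, with $\mathbb E\|G-g\|^2\le C\log m$. Since $\mathbb E\big|\|h\|-\sqrt m\big|\le C$, we conclude that
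$$\|y-A\hat u\|\ge\sqrt m\,\hat\rho-\langle G,\hat u-X\rangle-N,\qquad N\ge0,\quad\mathbb EN\le C\sqrt{\log m}.\tag{B.2}$$

*Step 2: relative entropy.* Let $Z=X+\sqrt{\hat t}\,G$. Let $\hat q$ attain $R_{\hat t}(\hat u)$, and put $B=\mathrm{KL}(\hat q\|q_{\hat t,Z})$. Expanding the square in (2.3) and using the independence of $G$ and $(X,\hat t)$ gives
$$\mathbb E\Big[R_{\hat t}(\hat u)-\frac{\langle G,\hat u-X\rangle}{\sqrt{\hat t}}\Big]=\mathbb E\Big[B+J_X(\hat t)-\frac{\hat\rho^2-\sigma^2}{2\hat t}\Big].$$
With (B.2), this yields
$$\mathbb EF(\hat u,\hat t)\ge\mathbb E\Big[B+\Phi_X(\hat t)-\frac m2\Big(1-\frac{\hat\rho}{\sqrt{\hat s}}\Big)^2\Big]-C\sqrt{m\log m}.$$
Theorem 4.2(ii) bounds the mean of the square by $C\Delta_m$, and Theorem 4.2(iii) bounds the left side.

Let $\mathcal T'=\mathcal T\cup(1-\vartheta)^{-1}\mathcal T$ and $\Lambda=\Phi_X(\hat t)-\min_{\mathcal T'}\Phi_X\ge0$. Lemma B.1 gives
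$$\mathbb EB+\mathbb E\Lambda\le Cm\Delta_m.\tag{B.3}$$

*Step 3: the denoising error.* Take $\theta$ and a standard Gaussian $G'$ independent of everything so far. Put
$$\tilde Z=Z+\sqrt{\tilde t-\hat t}\,G',\qquad\tilde G=(\tilde Z-X)/\sqrt{\tilde t},\qquad c=D_{\tilde t}(\tilde Z).$$
Then $\tilde G$ is standard Gaussian and independent of $(X,\hat t,\tilde t)$. Given $(X,\hat t)$, the variable $1/\tilde t$ is uniform on an interval of length $\vartheta/\hat t$. By (2.6) and $-\log(1-\vartheta)\le\vartheta+\vartheta^2$,
$$\mathbb E\big[\|X-c\|^2\mid X,\hat t\big]=\frac{2\hat t}\vartheta\Big[J_X(\hat t)-J_X\Big(\frac{\hat t}{1-\vartheta}\Big)\Big]\le\frac{2\hat t\Lambda}\vartheta+(1+\vartheta)\hat s-\sigma^2.$$
Theorem 4.2(ii) and (B.3) now give
$$\mathbb E\|X-c\|^2\le\mathbb E\|X-\hat u\|^2+C\big(\vartheta+\sqrt{\Delta_m/\vartheta}\big).\tag{B.4}$$

*Step 4: the cross term.* Fix $\theta$, and for the moment construct $Z$, $\tilde Z$ and $c$ with a deterministic level $t\in\mathcal T$ in place of $\hat t$. Let $O=(Z-(1-\theta)\tilde Z)/\theta$. A covariance computation shows that $O-X\sim\mathcal N(0,(t/\theta)I)$ is independent of $(X,\tilde Z)$.

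If $x'$ is drawn from $q_{t,Z}$, then $(x',Z,\tilde Z)$ has the same law as $(X,Z,\tilde Z)$. Write $X-x'=(O-x')-(O-X)$. Cauchy–Schwarz and $\|c\|\le1$ give
$$\mathbb E\int \mathrm e^{\lambda\langle X-x',c\rangle}q_{t,Z}(dx')\le \mathrm e^{2\lambda^2t/\theta}\qquad(\lambda>0).$$
At the random level $\hat t$, the expectation is at most the sum of these bounds over $\mathcal T$. The entropy inequality for $\hat q$, followed by Jensen's inequality, gives
$$\lambda\,\mathbb E[\langle X-\hat u,c\rangle\mid\theta]\le\mathbb EB+\log|\mathcal T|+\frac{C\lambda^2}{m\theta}.$$
Choose $\lambda=m\sqrt{\theta\Delta_m}$ and average over $\theta$. By (B.3), $\mathbb E\langle X-\hat u,c\rangle\le C\sqrt{\Delta_m/\vartheta}$.

Since $\hat u$ is a function of the data, $|\mathbb E\langle X-\hat u,\hat u\rangle|=|\mathbb E\langle u_m-\hat u,\hat u\rangle|\le C\sqrt{\Delta_m}$. Insert these two bounds and (B.4) into
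$$\|\hat u-c\|^2=\|X-c\|^2-\|X-\hat u\|^2+2\langle X-\hat u,c-\hat u\rangle.\qquad∎$$

### Proof of Proposition 4.5

We show that the rescaled coordinates of a candidate near $u_m$ cluster around three values, while those of $u_m$ do not. Note that a small $\Delta_m$ forces $m$ and $d$ to be large.

Write $A=[A_1\ A_2]$ with two blocks of $d$ columns. Since $m\le d/4$, the standard bounds on Gaussian singular values give $\|A_1^\top\xi\|\le4\|A_2^\top\xi\|$ for all $\xi$, with probability tending to one as $d\to\infty$.

Suppose that $u-D_t(u)=A^\top\xi$. Both $D_t(u)$ and $u_m$ vanish on the last $d$ coordinates, so $\|A_2^\top\xi\|\le\|u-u_m\|$. Let $w_1,\dots,w_d$ be the first $d$ coordinates of $\sqrt d\,u$, and put $\beta=1/(td)$. The denoiser acts on these by $w\mapsto\tanh\beta w$, so
$$\frac1d\sum_{i\le d}(w_i-\tanh\beta w_i)^2\le16\|u-u_m\|^2.\tag{B.5}$$

Let $P_\beta$ be the set of solutions of $w=\tanh\beta w$, which has at most three points. For every $a>0$ there is $b>0$ such that, for all $\beta>0$,
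$$|w-\tanh\beta w|\le b\quad\Longrightarrow\quad\operatorname{dist}(w,P_\beta)\le a.$$
Indeed, along a sequence of counterexamples we may assume that $w$ converges and that $\beta$ converges in $[0,\infty]$. The limit of $w$ lies in the limiting set $P_\beta$, with $P_\infty=\{0,\pm1\}$. These sets depend continuously on $\beta\in[0,\infty]$, a contradiction.

Now let $c$ be the denoiser output of Theorem 4.4 with $\vartheta=\Delta_m^{1/3}$. Then $\mathbb E\|c-u_m\|^2\le C\Delta_m^{1/3}$. The first $d$ coordinates of $\sqrt d\,c$ have the form $\tanh(\pm\beta'+\sqrt{\beta'}\,\tilde G_i)$, where $\beta'=1/(\tilde td)$ lies in a fixed compact subset of $(0,\infty)$.

By the Glivenko–Cantelli theorem for the $\tilde G_i$, there is a fixed $a>0$ such that, with probability tending to one, no interval of length $4a$ contains more than $d/6$ of these coordinates. At least $d/2$ of them are then farther than $2a$ from any given three-point set.

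Fix $c_1>0$ with $c_1^2(16/b^2+4/a^2)<1/2$. If $\Delta_m$ is small enough, the events above and $\|c-u_m\|\le c_1$ hold together with probability at least $1/2$. Suppose that also $\|u-u_m\|\le c_1$. By (B.5) and $\|u-c\|\le2c_1$, fewer than $d/2$ of these coordinates are farther than $2a$ from $P_\beta$. This is a contradiction. For $u\in\operatorname{supp}\pi$, use the same argument with $\{\pm1\}$ in place of $P_\beta$. Any sufficiently small $c_0\le c_1$ therefore works. ∎

## Appendix C. Proof of Theorem 5.1

*Strategy.* We feed the white-noise input of Theorem 4.4 to the trained denoiser. Its output is a comparison point for Proposition 4.1.

Constants may now depend on $b$. Put $\omega=\eta+\Delta_m$. We may assume $\omega\le1/8$, since otherwise the bound is trivial. Apply Theorem 4.4 with $\vartheta=\omega^{1/3}$, and write $\tilde Z=X+\sqrt{\tilde t}\,\tilde G$. Then
$$\mathbb E\|\hat u-D_{\tilde t}(\tilde Z)\|^2\le C\omega^{1/3}.$$

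*Step 1: rounding the level.* Round $\tilde t$ up to $t'\in\mathcal T^+$. Add independent Gaussian noise of variance $t'-\tilde t$ to $\tilde Z$, and call the result $Z'$. Given $X$, the variable $1/\tilde t$ has density at most $C/(m\vartheta)$. In the variable $1/t$, the cells of the grid have length at most $C$.

For deterministic levels, $\mathbb E\|D_{\tilde t}(\tilde Z)-D_{t'}(Z')\|^2$ is the difference of the two denoising risks. It is at most the increase of that risk across the cell, and these increases sum to at most $1$. The noises are independent of $(X,\tilde t)$. So at the random levels
$$\mathbb E\|D_{\tilde t}(\tilde Z)-D_{t'}(Z')\|^2\le\frac C{m\vartheta}.$$
For the same reason, every measurable $f\ge0$ satisfies
$$\mathbb Ef(t',Z')\le\frac C{m\vartheta}\sum_{t\in\mathcal T^+}\mathbb Ef(t,Z_t).$$

Put $u'=D^\phi_{t'}(Z')$ and $\Upsilon=\log(p_{t'}/p^\phi_{t'})(Z')$. At a fixed level, the positive part of the log-likelihood ratio has mean at most $\mathrm{KL}(p_t\|p_t^\phi)+1$. Since $1/m\le\omega$, we obtain
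$$\mathbb E\|u'-\hat u\|^2\le C\omega^{1/3},\qquad\mathbb E\Upsilon_+\le Cm\omega^{2/3}.\tag{C.1}$$

*Step 2: comparing the energies.* By the definition of $p^\phi_t$, (2.3) and $R_{t'}\le R_{\hat t}$,
$$\phi_{t'}(u')+\frac{\|Z'-u'\|^2}{2t'}=\Upsilon-\log\big((2\pi t')^{n/2}p_{t'}(Z')\big)\le\Upsilon+R_{\hat t}(\hat u)+\frac{\|Z'-\hat u\|^2}{2t'}.$$
It follows that
$$F_\phi(u',t')\le F(\hat u,\hat t)+\Upsilon+\Big(\frac{\|Z'-\hat u\|}{t'}+\frac{\|A\|_{\rm op}}{\sqrt{t'}}\Big)\|u'-\hat u\|+\frac m2\log\frac{t'}{\hat t}.$$
Since $n\le bm$, the factor in parentheses has second moment at most $Cm^2$. The last term is at most $Cm\vartheta+C$. Cauchy–Schwarz, (C.1) and Theorem 4.2(iii) give
$$\mathbb EF_\phi(u',t')\le\mathbb EL+Cm\,\omega^{1/6}.$$
By Theorem 4.2(ii), $\mathbb Es'\ge\mathbb E\hat s\ge\sigma^2+v_m-C\sqrt{\Delta_m}$. Thus (4.1) holds with $\kappa=C\omega^{1/6}$. Proposition 4.1, applied on the grid $\mathcal T^+$, proves the theorem. ∎
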